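# Regularity barriers for sampling the invariant measure of constrained Langevin dynamics with projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the smoothness of the constraint limits the accuracy of projection integrators, driven by truncated Gaussian increments, for the constrained overdamped Langevin equation. For every $\alpha>0$, we construct a compact surface of class $C^{1+\alpha}$ on which no Runge-Kutta projection method of Laurent and Vilmart has order greater than $\alpha$ for the invariant measure, whatever its number of stages. For the Euler scheme with explicit projection direction, on compact connected $C^{1,\alpha}$ submanifolds of any codimension and with $C^{1,1}$ potentials, the optimal worst-case exponent is shown to be $\min(\alpha,2\alpha-1/2)$ for $1/4<\alpha\le1$. The threshold $1/4$ is exact: on some $C^{1,1/4}$ curves, this scheme converges to a wrong measure along a sequence of stepsizes.

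## 1 Introduction

We are interested in the constrained overdamped Langevin equation
$$dX=\Pi(X)f(X)\,dt+\Pi(X)\circ dW,\qquad f=-\nabla V,$$
on a compact connected manifold $\mathcal M=\{\zeta=0\}\subset\mathbb R^d$, where $\Pi(x)$ is the orthogonal projection on $T_x\mathcal M$. Its invariant measure is $d\mu=e^{-2V}d\sigma_{\mathcal M}$, where $\sigma_{\mathcal M}$ is the surface measure. The normalising constant is absorbed in $V$.

The simplest integrator for sampling $\mu$ is the Euler scheme with explicit projection direction,
$$X_{n+1}=X_n+hf(X_n)+\sqrt h\,\xi_n+g(X_n)\lambda,\qquad \zeta(X_{n+1})=0,\tag{1.1}$$
where $g=\nabla\zeta$. In codimension one, Laurent and Vilmart [11] embedded it in the Runge-Kutta class
$$Y_i=X_n+h\sum_{j=1}^s a_{ij}f(Y_j)+\sqrt h\,d_i\xi_n+\lambda_i\sum_{j=1}^s\widehat a_{ij}g(Y_j),\qquad X_{n+1}=Y_s.\tag{1.2}$$
Each row of the real matrix $(\widehat a_{ij})$ either vanishes or sums to one. In the second case, $\lambda_i$ is determined by $\zeta(Y_i)=0$. The last row, written $(\widehat b_j)$, sums to one, and $d_s=1$.

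The projections require bounded increments. Throughout the paper, the $\xi_n$ are independent standard Gaussian vectors conditioned on $|\xi_n|\le R=\log(1/h)$. This changes their moments by $O(h^\infty)$, that is, by less than any power of $h$. Given invariant probability measures $\mu^h$ of an integrator, we say that it has *order $r$* if
$$|\mu^h(\phi)-\mu(\phi)|=O(h^r)\quad\text{for every }\phi\in C^\infty(\mathbb R^d).$$
For ergodic integrators, this is the definition used in [11].

Projection schemes on smooth manifolds are analysed in [5, 9, 18], and random walks built on smooth retractions in [16]. The article [11] gives order conditions for (1.2) and a method of order two. Higher order was then studied through modified equations [3] and intrinsic frozen flow methods [2, 4], again for smooth data. The order one bound of [1] for the geodesic Euler scheme assumes a metric and a potential of class $C^{3,\epsilon}$.

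The measure $\mu$ and the formulas (1.1)-(1.2), however, involve only one derivative of $\zeta$. Natural examples, such as a cylinder closed by two hemispheres, are only $C^{1,1}$. This raises the question of how far the smoothness assumption of [11] can be relaxed. We are not aware of earlier sharp results on it.

For $\alpha=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$, we write $C^{1+\alpha}$ for $C^{k+1,\beta}$. We prove that no method (1.2) has order greater than $\alpha$ on the class $C^{1+\alpha}$. In particular, the order two result of [11] cannot be extended to $C^{2,\beta}$ surfaces with $\beta<1$ by any choice of coefficients. For the Euler scheme (1.1), we obtain the following picture.

| Class $C^{1,\alpha}$ | Upper bound on the error | Lower bound |
|---|---|---|
| $1/2<\alpha\le1$ | $h^\alpha$ | no order above $\alpha$ |
| $\alpha=1/2$ | $h^{1/2}\log(1/h)$ | no order above $1/2$ |
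| $1/4<\alpha<1/2$ | $h^{2\alpha-1/2}$ | no order above $2\alpha-1/2$ |
| $0<\alpha\le1/4$ | none | convergence can fail |

Thus, for $1/2\le\alpha\le1$, the Euler scheme already has the best worst-case exponent in the class (1.2).

The upper bounds use the Poisson equation approach of [13]. They also exploit the fact that the metric of a graph is quadratic in its slope, a gain familiar from the rigidity theory of $C^{1,\alpha}$ isometric embeddings [6]. The lower bounds use corrugations of wavelength comparable to $\sqrt h$ and the correctors of periodic homogenisation [14]; see [8] for the homogenisation of the exact diffusion on rapidly varying surfaces. The threshold $1/4$ comes from a numerical analogue of the ratchet effect [15]: an asymmetric corrugation of slope $\varepsilon$ creates a drift of size $\varepsilon^4/\sqrt h$.

Section 2 contains the upper bounds. The barrier for (1.2) is proved in Section 3, and the spurious drift of the Euler scheme is studied in Section 4. An elliptic estimate and the computation of one constant are deferred to the appendices. We write $\tau=\sqrt h$ throughout.

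## 2 Ergodic approximation on a Hölder manifold

In this section, we bound the error of (1.1) without expanding it in powers of $h$.

**Assumption 2.1.** The set $\mathcal M\subset\mathbb R^d$ is a compact connected $C^{1,\alpha}$ submanifold without boundary, of dimension $m\ge1$, with $0<\alpha\le1$. The potential $V$ is of class $C^{1,1}$ on $\mathbb R^d$.

Near each $x\in\mathcal M$, the manifold is then a graph $\{x+w+u_x(w)\}$ over a ball of fixed radius in $T_x\mathcal M$. We have $u_x(0)=0$, $u_x'(0)=0$, $|u_x'|\le 1$, and the $C^{1,\alpha}$ norm of $u_x$ is bounded uniformly in $x$. Denoting by $G=I+u_x'^Tu_x'$ the metric in this chart, we get
$$|u_x(w)|\le C|w|^{1+\alpha},\qquad |G(w)-I|\le C|w|^{2\alpha}.\tag{2.1}$$
For small $h$, the Euler step from $x$ is the point of this graph with $w=\Pi(x)(hf(x)+\tau\xi)$.

**Theorem 2.2.** *Under Assumption 2.1 and for $h$ small enough, the scheme (1.1) is ergodic with a unique invariant probability measure $\mu^h$, and*
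$$\|\mu^h-\mu\|_{TV}\le C\begin{cases}h^{2\alpha-1/2},&1/4<\alpha<1/2,\\ h^\alpha\log(1/h),&1/2\le\alpha\le1.\end{cases}$$
*If $\alpha>1/2$, then in addition $|\mu^h(\phi)-\mu(\phi)|\le Ch^\alpha\|\phi\|_{C^{0,1}}$ for every Lipschitz function $\phi$.*

The proof uses three lemmas. The first one, proved in Appendix A, shows that the Taylor remainder of a Poisson solution gains the exponent $2\alpha$ rather than $\alpha$. We denote by $\nabla_{\mathcal M}$ the tangential gradient.

**Lemma 2.3.** *Let $\phi$ be measurable with $|\phi|\le1$ and $\mu(\phi)=0$. There exists $\psi\in C^1(\mathcal M)$ with $|\nabla_{\mathcal M}\psi|\le C$ such that*
$$\int\nabla_{\mathcal M}\psi\cdot\nabla_{\mathcal M}\chi\,d\mu=-2\int\phi\chi\,d\mu\quad\text{for all }\chi\in C^1(\mathcal M),\tag{2.2}$$
$$|\psi(y)-\psi(x)-\nabla_{\mathcal M}\psi(x)\cdot(y-x)|\le C\omega(|y-x|).\tag{2.3}$$
*Here $\omega(r)=r^{1+2\alpha}$ if $\alpha<1/2$, and $\omega(r)=r^2(1+|\log r|)$ otherwise. If $\alpha>1/2$ and $\|\phi\|_{C^{0,1}}\le1$, one can take $\omega(r)=r^2$.*

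Let $p(x,y)$ be the transition density of (1.1) with respect to $\mu$. We compare it with the symmetric kernel
$$k(x,y)=(2\pi h)^{-m/2}\exp\Big(-\frac{|y-x|^2}{2h}+V(x)+V(y)\Big).$$
Set $\eta(x,y)=\Pi(x)(y-x-hf(x))$ and $\ell(x,y)=1+|y-x|/\tau$. Since $\eta(X_0,X_1)=\tau\Pi(X_0)\xi_0$ is centred, and by differentiating $k$ in $x$, we obtain the exact identities
$$\int p\,\eta\,d\mu(y)=0,\qquad h\nabla_{\mathcal M,x}k=k\,\eta.\tag{2.4}$$

**Lemma 2.4.** *For every $j\ge0$, uniformly in $x$,*
$$\int k\ell^j\,d\mu(y)\le C_j,\qquad\int\frac{(p-k)^2}{k}\,d\mu(y)\le Ch^{2\alpha},\qquad\int|p-k|\ell^j\,d\mu(y)\le C_jh^\alpha.$$

*Proof.* The first bound follows from $\mu(B(x,r))\le Cr^m$. For the same reason, the region $|y-x|>\tau R/4$ has $k$-mass $O(h^\infty)$.

With respect to the standard Gaussian measure on $T_x\mathcal M$, the vector $\Pi(x)\xi$ has a radial density $\vartheta\le2$. It vanishes beyond the radius $R$ and equals $1+O(h^\infty)$ up to the radius $R/2$. Hence $p=0$ for $|y-x|>3\tau R$. Otherwise, write $y=x+w+u_x(w)$. Then
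$$p=(2\pi h)^{-m/2}e^{-|\eta|^2/2h}\,\vartheta(\eta/\tau)\,(\det G(w))^{-1/2}e^{2V(y)}=k\,\vartheta(\eta/\tau)\,e^{E},$$
where
$$E=-\tfrac12\log\det G(w)+\frac{|u_x(w)|^2}{2h}+\big[V(y)-V(x)+f(x)\cdot w\big]-\frac h2|\Pi(x)f(x)|^2 .$$
The bracket equals $-f(x)\cdot u_x(w)+O(|y-x|^2)$. By (2.1) and $\alpha\le1$, we get $|E|\le Ch^\alpha\ell^4$, which tends to zero uniformly on this region.

Thus $p\le Ck$ everywhere, and $|p/k-1|\le Ch^\alpha\ell^4$ for $|y-x|\le\tau R/4$. This gives the second bound. The third follows by the Cauchy-Schwarz inequality. ∎

For fixed small $h$, the density $p$ is bounded above, and it is bounded below on $\{|y-x|\le\tau\}$. As $\mathcal M$ is compact and connected, an iterate of $p$ is bounded below. Doeblin's theorem gives ergodicity, with $d\mu^h=\rho\,d\mu$ for a bounded density $\rho$.

From now on, $\delta\chi=\chi(y)-\chi(x)$, and double integrals are taken against $d\mu(x)d\mu(y)$. The next estimate uses an entropy inequality in the spirit of [7].

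**Lemma 2.5.** *For every $j\ge0$, we have $\iint k\,|\delta\rho|\,\ell^j\le C_jh^\alpha$.*

*Proof.* Let $q=\sqrt\rho$ and $\mathcal E=\iint k(\delta q)^2$. For the stationary chain, $\log q(X_0)$ is integrable, and Jensen's inequality gives
$$\iint p\,q(x)q(y)=\mathbb E\frac{q(X_1)}{q(X_0)}\ge\exp\mathbb E[\log q(X_1)-\log q(X_0)]=1=\iint p\,q(x)^2 .$$
Hence $\iint p\,q(x)\delta q\ge0$. By the symmetry of $k$ and Lemma 2.4,
$$\tfrac12\mathcal E=-\iint k\,q(x)\delta q\le\iint(p-k)q(x)\delta q\le\Big(\iint\rho(x)\frac{(p-k)^2}{k}\Big)^{1/2}\mathcal E^{1/2}\le Ch^\alpha\mathcal E^{1/2}.$$
So $\mathcal E\le Ch^{2\alpha}$. We conclude with $|\delta\rho|=|\delta q|\,(q(x)+q(y))$, the Cauchy-Schwarz inequality and $\int\rho\,d\mu=1$. ∎

*Proof of Theorem 2.2.* Take $\phi,\psi,\omega$ as in Lemma 2.3, and define the $C^1$ functions
$$Z(x)=\int k\,d\mu(y),\qquad S(x)=\int k\,\rho(y)\,d\mu(y).$$
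By (2.4),
$$Z-1=\int(k-p)\,d\mu(y),\qquad h\nabla_{\mathcal M}Z=\int(k-p)\eta\,d\mu(y),$$
$$S-\rho Z=\int k\,\delta\rho\,d\mu(y),\qquad h(\nabla_{\mathcal M}S-\rho\nabla_{\mathcal M}Z)=\int k\,\eta\,\delta\rho\,d\mu(y).\tag{2.5}$$
Since $|\eta|\le C\tau\ell$, Lemmas 2.4 and 2.5 yield
$$\|Z-1\|_\infty+\tau\|\nabla_{\mathcal M}Z\|_\infty+\|S-\rho\|_{L^1(\mu)}+\tau\|\nabla_{\mathcal M}S\|_{L^1(\mu)}\le Ch^\alpha.\tag{2.6}$$

Let $T=\int\rho\,\nabla_{\mathcal M}\psi\cdot\nabla_{\mathcal M}Z\,d\mu$. Replacing $\rho$ by $S$ and applying (2.2) with $\chi=S(Z-1)$, we find
$$T=-\int(Z-1)\big(2\phi S+\nabla_{\mathcal M}\psi\cdot\nabla_{\mathcal M}S\big)d\mu+O(h^{2\alpha}/\tau)=O(h^\alpha+h^{2\alpha}/\tau).$$

Now set $D=\delta\psi-\nabla_{\mathcal M}\psi(x)\cdot\eta$. By (2.3), $|D|\le C\omega(\tau)\ell^2$. Stationarity and (2.4) give $\iint\rho(x)pD=0$. We use in turn Lemma 2.4, the symmetry of $k$ with (2.4), Lemma 2.5, and finally (2.5) with (2.2). Up to errors $O(h^\alpha\omega(\tau))$, this gives
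$$\begin{aligned}0&=\iint\rho(x)\,kD=-\frac12\iint k\,\delta\rho\,\delta\psi-hT\\&=-\frac12\iint k\,\delta\rho\;\nabla_{\mathcal M}\psi(x)\cdot\eta-hT=h\int\phi S\,d\mu-\frac h2T.\end{aligned}$$
Dividing by $h$ and using (2.6) once more, we obtain
$$|\mu^h(\phi)|\le C\big(h^\alpha+h^{2\alpha-1/2}+h^{\alpha-1}\omega(\sqrt h)\big).$$
The three choices of $\omega$ give the three bounds. ∎

## 3 An order barrier for Runge-Kutta projection methods

In this section, we show that adding stages cannot compensate for a lack of smoothness. We take $f=0$ and do not require $(\widehat a_{ij})$ to be triangular.

If $g$ is not Lipschitz, the implicit stages may have several solutions near $X_n$. We therefore call *implementation* of (1.2) any measurable choice of a solution, as a function of $(X_n,\xi_n)$, with $|Y_i-X_n|\le h^{1/3}$ for all $i$.

**Theorem 3.1 (Regularity barrier).** *For every $\alpha>0$, there exists $\zeta\colon\mathbb R^3\to\mathbb R$ of class $C^{1+\alpha}$, whose zero set is a compact connected surface on which $\nabla\zeta\neq0$, with the following property. For $f=0$, no method (1.2) has order $r>\alpha$ on this surface, for any implementation and any choice of invariant measures $\mu^h$.*

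### 3.1 Runge-Kutta methods on a corrugated plane

We write points of $\mathbb R^3$ as $(y,z)\in\mathbb R^2\times\mathbb R$, and $\xi=(v,\nu)$ accordingly. Let $B_r$ be the centred disc of radius $r$. Fix a nonzero $a\in C_c^\infty(B_{1/2})$, and $\psi\in C_c^\infty(B_2)$ with $\psi=y_1^2-y_2^2$ on $B_1$. For an integer $K\ge1$, set
$$u(y)=\frac{\tau\varepsilon}{K}\,a(y)\cos\frac{Ky_1}{\tau},\qquad\phi_\tau(y)=\frac{\mathbb E\psi(y+\tau v)-\psi(y)}{\tau^2}.\tag{3.1}$$
Suppose that $\zeta=z-u(y)$ in the cylinder $B_4\times(-1,1)$. Functions supported in $B_3$ are viewed as functions on $\mathcal M$ that vanish outside this cylinder. To permit a later rescaling, we allow any truncation level with
$$\log(1/\tau)\le R\le3\log(1/\tau).\tag{3.2}$$

The functions $\phi_\tau$ are bounded in every $C^k$ norm and have zero Lebesgue integral. For small $\tau$, they vanish on $B_{1/2}$, and $u=0$ outside this disc. Hence
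$$\mu(\phi_\tau)=0.\tag{3.3}$$

**Lemma 3.2.** *Fix a method (1.2). There exist functions $Q_K\in C_c^\infty(B_{1/2})$, with $\int Q_K\,dy>0$ for all large $K$, such that the following holds. Fix $K$ and $\gamma>0$, let $0<\varepsilon\le\tau^\gamma$, and assume that the stages stay within distance $1/2$ of $X_n$. Then, as $\tau\to0$, every invariant probability measure satisfies*
$$\mu^h(\phi_\tau)=-\varepsilon^2\mu^h(Q_K)+O(\varepsilon^4+\tau\varepsilon^2),$$
*with a constant independent of the surface outside the cylinder.*

*Proof. Step 1: two-scale form.* Only steps starting in the cylinder with $|y|\le7/2$ matter, and their stages stay in the cylinder. Write the horizontal part of $Y_i$ as $y+\tau w_i$. Put $x=y_1/\tau$ and
$$U(w)=K^{-1}a(y+\tau w)\cos\big(K(x+w\cdot e_1)\big).$$
Eliminating $\lambda_i$ with the vertical equation turns (1.2) into
$$w_i=d_iv+\varepsilon\big(d_i\nu-\varepsilon U(w_i)+\varepsilon U(0)\big)\sum_j\widehat a_{ij}\nabla U(w_j).\tag{3.4}$$
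This also holds for unprojected stages, whose rows vanish.

We regard $y$, $x$, $\varepsilon$ and $\tau\in[-1,1]$ as independent variables, with $R$ frozen. All bounds below are uniform in large $R$. When $\varepsilon R$ is small, (3.4) is a contraction on $\mathbb R^{2s}$. Its unique solution is smooth, with $|\partial_\varepsilon^kw_i|\le C_k(1+|\nu|)^k$ for $k\ge1$. By uniqueness, it has two symmetries:

- it is unchanged under $(\varepsilon,\nu)\mapsto(-\varepsilon,-\nu)$;
- it changes sign under $(x,\tau,v)\mapsto(-x,-\tau,-v)$.

Let $\mathcal T$ be the space of trigonometric polynomials $F(y,x,\tau)$ in $x$ that satisfy $F(y,-x,-\tau)=F(y,x,\tau)$ and whose coefficients are smooth and bounded with all their derivatives. Let $\mathcal T_0$ be the subspace of those vanishing at $\tau=0$. We write $\langle\cdot\rangle$ for the mean in $x$. If $F\in\mathcal T_0$, then $\langle F\rangle$ is even in $\tau$, so $\langle F\rangle=O(\tau^2)$.

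By the two symmetries, the transition operator acts on $F\in\mathcal T$ as
$$PF=\mathbb EF(y+\tau w_s,\,x+w_s\cdot e_1,\,\tau)=\sum_{k<N}\varepsilon^{2k}P_kF+O(\varepsilon^{2N}),$$
where each $P_k$ preserves $\mathcal T$ and $\mathcal T_0$. Moreover, $P_k\psi\in\mathcal T_0$ for $k\ge1$.

*Step 2: correctors.* Let $HF=\mathbb EF(y,x+v_1,\tau)$. On trigonometric polynomials of bounded degree and zero mean, $I-H$ has a bounded inverse $J$, and $P_0-H$ gains a factor $\tau$. If $F\in\mathcal T_0$ has zero mean, then $\chi=JF+J(P_0-H)JF\in\mathcal T_0$ satisfies
$$(I-P_0)\chi=F-\big((P_0-H)J\big)^2F=F+O(\tau^3).$$
Define recursively $F_k=P_k\psi+\sum_{1\le j<k}P_{k-j}\chi_j\in\mathcal T_0$, where $\chi_k$ is the corrector just constructed for $F_k-\langle F_k\rangle$.

Choose $N\ge2$ with $2\gamma(N-1)\ge3$, and let $\Psi=\psi+\sum_{1\le k<N}\varepsilon^{2k}\chi_k$. Then
$$P\Psi-\Psi=\tau^2\phi_\tau+\varepsilon^2\langle P_1\psi\rangle+O(\tau^2\varepsilon^4+\tau^3\varepsilon^2).$$
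All these functions are supported in $B_3$ for small $\tau$. We have $\langle P_1\psi\rangle=\tau^2Q_K+O(\tau^4)$, where $Q_K$ is the Taylor coefficient computed with the untruncated Gaussian law. It is supported in $\operatorname{supp}a$. Setting $x=y_1/\tau$ and integrating against $\mu^h$ gives the claimed identity.

*Step 3: positivity.* Expanding (3.4) gives $w_s=v+\varepsilon w'+\varepsilon^2w''+\dots$, with
$$w'=\nu\sum_j\widehat b_j\nabla U(d_jv),$$
$$w''=\nu^2\sum_{j,k}\widehat b_jd_j\widehat a_{jk}\nabla^2U(d_jv)\nabla U(d_kv)-\big(U(v)-U(0)\big)\sum_j\widehat b_j\nabla U(d_jv).$$
Therefore
$$P_1\psi=\mathbb E\Big[\tau\nabla\psi(y+\tau v)\cdot w''+\frac{\tau^2}2\nabla^2\psi(y+\tau v)(w',w')\Big].$$
Each term contains two factors involving $U$, evaluated at points $dv$ and $d'v$.

If $d\ne d'$, the mean in $x$ carries a factor $e^{\pm iK(d-d')v_1}$. The contribution to $Q_K$ is the Gaussian expectation of this factor times a polynomial in $v$, $K$ and $1/K$. It tends to zero uniformly as $K\to\infty$.

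If $d=d'$, we use the following means, in which $a$ is evaluated at $y+\tau dv$:
$$\langle\nabla U\otimes\nabla U\rangle=\frac{a^2}2e_1\otimes e_1+O(\tau^2),\qquad\langle\nabla^2U\,\nabla U\rangle=\frac\tau4\nabla(a^2)+O(\tau^3),\qquad\langle U\nabla U\rangle=\frac{\tau\nabla(a^2)}{4K^2}.$$
It follows that, uniformly as $K\to\infty$,
$$Q_K\to\frac B4\,a^2\partial_1^2\psi+\frac\kappa4\,\nabla(a^2)\cdot\nabla\psi,\qquad B=\sum_{d_j=d_k}\widehat b_j\widehat b_k,\qquad\kappa=\sum_{d_j=d_k}\widehat b_jd_j\widehat a_{jk}.$$
The second term has zero integral because $\psi$ is harmonic on $B_1$. Thus $\int Q_K\to\frac B2\int a^2$. Finally, we group the stages by the value of $d_j$ and use $\sum_j\widehat b_j=1$:
$$B=\sum_{d}\Big(\sum_{j:\,d_j=d}\widehat b_j\Big)^2\ge\frac1s>0.\qquad∎$$

### 3.2 Construction of the surface

*Proof of Theorem 3.1.* Set
$$L_j=2^{-j},\qquad t_j=2^{-j^2},\qquad\tau_j=L_jt_j,\qquad h_j=\tau_j^2,\tag{3.5}$$
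so that $L_j=h_j^{o(1)}$ and $t_j=h_j^{1/2+o(1)}$. Let $K_j\le j$ take every positive integer value infinitely often, and put $\varepsilon_j=L_j(\tau_j/j)^\alpha$.

Let $\tilde u_j$ be the function $u$ of (3.1) with $(\tau,\varepsilon,K)=(t_j,\varepsilon_j,K_j)$, and define
$$u_j(y)=L_j\tilde u_j\big((y-c_j)/L_j\big),\qquad c_j=16L_je_1.$$
The discs $c_j+L_jB_4$ are disjoint. Since $|\nabla^ku_j|\le C_k\varepsilon_j(K_j/\tau_j)^{k-1}$, interpolation gives $\|u_j\|_{C^{1+\alpha}}\le CL_j$, which is summable.

Take a smooth $\zeta_0$ with a compact connected regular zero set, such that $\zeta_0=z$ in a cylinder around the origin. Let $\chi(z)$ be a cutoff supported within the height of this cylinder and equal to one near $0$. For $j_0$ large,
$$\zeta=\zeta_0-\chi(z)\sum_{j\ge j_0}u_j(y)$$
is of class $C^{1+\alpha}$. Its zero set is regular, and is obtained by replacing a flat piece with the graph of $\sum u_j$.

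Suppose that some method has order $r>\alpha$. The Banach-Steinhaus theorem in the Fréchet space $C^\infty$ gives $k$ and $C$ such that, for all large $j$ and all $\phi$,
$$|\mu^{h_j}(\phi)-\mu(\phi)|\le Ch_j^r\|\phi\|_{C^k}.\tag{3.6}$$
Fix $K$ with $\int Q_K>0$, and consider only the indices $j$ with $K_j=K$.

A dilation by $1/L_j$ around $(c_j,0)$ maps the scheme with step $h_j$ to the scheme of Lemma 3.2 with $\tau=t_j$ and $\varepsilon=\varepsilon_j$. Condition (3.2) and the other hypotheses hold for large $j$. Let $\phi^j$ and $Q^j$ be the functions $\phi_{t_j}$ and $Q_K$ in the original variables, multiplied by $\chi(z)$. Their $C^k$ norms are $O(L_j^{-k})$.

We have $\mu(Q^j)\ge cL_j^2$ for some $c>0$, so (3.6) gives $\mu^{h_j}(Q^j)\ge cL_j^2/2$ for large $j$. Since $\varepsilon_j^2+t_j=o(L_j^2)$, Lemma 3.2 and (3.3) imply
$$|\mu^{h_j}(\phi^j)-\mu(\phi^j)|\ge\frac c4\,\varepsilon_j^2L_j^2=h_j^{\alpha+o(1)}.$$
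By (3.6), the left-hand side is at most $h_j^{r+o(1)}$. This is a contradiction. ∎

## 4 Spurious drift of the Euler scheme on rough curves

In this section, we prove that the exponent $2\alpha-1/2$ of Theorem 2.2 is optimal, and we describe what happens once it reaches zero. All curves are closed and embedded in $\mathbb R^2$. The letter $s$ now denotes arclength. We take $f=0$, so that $\mu$ is the normalised arclength measure.

**Theorem 4.1.** *For $f=0$, the invariant measures $\mu^h$ of the Euler scheme (1.1) have the following properties.*

*(a) For every $\alpha\in(1/4,1/2)$, there is a $C^{1,\alpha}$ curve on which the scheme has no order $r>2\alpha-1/2$.*

*(b) For every $\Phi\in C_c^\infty(0,1)$, there are a $C^{1,1/4}$ curve of length greater than one and a sequence $h_j\to0$ such that $\mu^{h_j}$ converges weakly to the probability measure proportional to $e^{-2\Phi(s)}ds$.*

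*(c) There is a curve, of class $C^{1,\alpha}$ for all $\alpha<1/4$, for which every probability measure on the arc $0\le s\le1$ is a weak limit point of $\mu^h$ as $h\to0$.*

### 4.1 The effective drift

Let $\theta(s)$ be the tangent angle. One Euler step sends $s$ to $s+\tau\varrho$, where
$$\int_0^\varrho\cos\big(\theta(s+\tau t)-\theta(s)\big)dt=v\tag{4.1}$$
and $v$ is the tangential component of $\xi$. The law of $v$ is symmetric and independent of $s$. For smooth compactly supported functions $a$ and $b$, we use the profile
$$\Theta(s,x)=2a(s)\cos x+2b(s)\sin3x.$$

**Lemma 4.2.** *Let $\psi$ be a smooth function of arclength. Assume (3.2), and assume that within distance one of $\operatorname{supp}\psi$,*
$$\theta(s)=\varepsilon\Theta(s,s/\tau)+\theta_0(s),\qquad|\theta_0(s)-\theta_0(s')|\le\Lambda(|s-s'|+\tau),$$
*where $\tau\le\varepsilon\le\tau^{1/4}$ and $\Lambda\tau\le\varepsilon$. Then, for small $\tau$,*
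$$\Big|\int\Big(\frac12\psi''+c_*\frac{\varepsilon^4}{\tau}\,a^3b\,\psi'\Big)d\mu^h\Big|\le C\varepsilon(\Lambda+\varepsilon),$$
*where $c_*=0.582\ldots$ is a universal constant and $C$ depends only on $a$, $b$ and $\|\psi\|_{C^4}$.*

*Proof.* Put $\delta=\tau\varepsilon(\Lambda+\varepsilon)$, so that $\varepsilon^6\le\tau\varepsilon^2\le\delta\le2\varepsilon^2$. The remainders below may carry polynomial factors in $|t|$ or $|v|$, which disappear after taking expectations. Let $x=s/\tau$ and
$$\Delta(t)=\Theta(s,x+t)-\Theta(s,x),\qquad A=\frac12\int_0^v\Delta^2dt,\qquad\tilde A=\frac1{24}\int_0^v\Delta^4dt.$$

For $|t|\le2R$, the angle in (4.1) equals $\varepsilon\Delta(t)+O(\tau(\Lambda+\varepsilon))$ and is uniformly small. Hence $|\varrho|\le2|v|$, and the integrand is $1-\varepsilon^2\Delta^2/2+\varepsilon^4\Delta^4/24+O(\delta)$. Solving (4.1) gives
$$\varrho=v+\varepsilon^2A+\varepsilon^4(A\,\partial_vA-\tilde A)+O(\delta).$$
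In particular, $\mathbb E\varrho^2=1+O(\varepsilon^2)$ and $\mathbb E\varrho^3=O(\varepsilon^2)$.

Consider the test function
$$\Psi(s)=\psi(s)+\tau\psi'(s)\big(\varepsilon^2\chi+\varepsilon^4\tilde\chi\big)(s,s/\tau),$$
where $\chi$ and $\tilde\chi$ are trigonometric polynomials in $x$ with coefficients smooth in $s$. Let $P$ be the transition operator. Taylor's formula yields
$$\begin{aligned}P\Psi-\Psi={}&\frac{\tau^2}2\psi''+\tau\varepsilon^2\psi'\big(\mathbb EA+(H-I)\chi\big)\\&+\tau\varepsilon^4\psi'\Big(\mathbb E\big[A\,\partial_vA-\tilde A+A\,\partial_x\chi(s,x+v)\big]+(H-I)\tilde\chi\Big)+O(\tau\delta).\end{aligned}$$
Here $H\chi=\mathbb E\chi(s,x+v)$. At the cost of an error $O(\tau^\infty)$, the variable $v$ is now a standard Gaussian, so $H$ multiplies $e^{ikx}$ by $e^{-k^2/2}$.

The means $\langle\Delta^2\rangle$ and $\langle\Delta^4\rangle$ in $x$ are even in $t$. Hence $\langle A\rangle$ and $\langle\tilde A\rangle$ are odd in $v$ and have zero expectation. We may thus choose the zero-mean solution of $(I-H)\chi=\mathbb EA$, which cancels the term in $\tau\varepsilon^2$.

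We then choose the zero-mean function $\tilde\chi$ that reduces the last parenthesis to its mean. Appendix B shows that this mean is
$$\big\langle\mathbb E[A\,\partial_vA+A\,\partial_x\chi(s,x+v)]\big\rangle=c_*a^3b.\tag{4.2}$$
The lemma follows from $\mu^h(P\Psi-\Psi)=0$ after division by $\tau^2$. ∎

### 4.2 Construction of the curves

*Proof of Theorem 4.1.* In each case, we prescribe $\theta$ on $[-2,3]$, with $|\theta|\le1$ and $\theta=0$ near the endpoints. The corresponding arc is a graph with straight ends. We complete it by a smooth arc into an embedded closed curve.

*(a)* Take a nonzero $a=b\in C_c^\infty(-1,1)$, and $\psi\in C_c^\infty(-2,2)$ with $\psi'=1$ on $[-1,1]$. With the scales (3.5), set $\varepsilon_j=L_j\tau_j^\alpha$, $c_j=16L_j$ and, for $j_0$ large,
$$\theta(s)=\sum_{j\ge j_0}\varepsilon_j\,\Theta\Big(\frac{s-c_j}{L_j},\frac{s-c_j}{\tau_j}\Big).$$
The $j$-th term has $C^{0,\alpha}$ norm $O(L_j)$, so the curve is $C^{1,\alpha}$.

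Dilate the $j$-th piece by $1/L_j$, and view $\psi''$ and $a^4$ as functions of $(s-c_j)/L_j$. Lemma 4.2, with $\tau=t_j$ and $\Lambda=0$, gives
$$c_*\frac{\varepsilon_j^4}{t_j}\,\mu^{h_j}(a^4)=-\frac12\mu^{h_j}(\psi'')+O(\varepsilon_j^2).\tag{4.3}$$
On the dilated piece, arclength and the horizontal coordinate differ by $O(\varepsilon_j^2)$. Up to this error, $\psi''$ and $a^4$ are therefore restrictions of smooth functions on $\mathbb R^2$ with $C^k$ norms $O(L_j^{-k})$.

Suppose that the scheme has order $r>2\alpha-1/2$. By (3.6) and $\varepsilon_j^2=h_j^{\alpha+o(1)}$, its error on these two functions is at most $h_j^{\min(r,\alpha)+o(1)}$. Now $\mu(\psi'')=0$, and $\mu(a^4)$ is a positive multiple of $L_j$. So (4.3) gives
$$h_j^{2\alpha-1/2+o(1)}\le h_j^{\min(r,\alpha)+o(1)}.$$
This is impossible, because $\alpha<1/2$ implies $\min(r,\alpha)>2\alpha-1/2$.

*(b) and (c).* Fix $a\in C_c^\infty(-1,2)$ equal to one on $[0,1]$. Given functions $\Phi_j\in C_c^\infty(0,1)$, let $\Theta_j$ be the profile with $b=-\Phi_j'/c_*$, and set
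$$\theta=\sum_{j\ge1}\theta_j,\qquad\theta_j(s)=\tau_j^{1/4}\Theta_j(s,s/\tau_j),$$
for a new sequence $\tau_j$. We have $|\theta_j|\le C_j\tau_j^{1/4}$ and $|\theta_j'|\le C_j\tau_j^{-3/4}$, where $C_j$ depends only on $a$ and $\Phi_j$. Starting from $\tau_0=1$, choose $\tau_j\le\tau_{j-1}/2$ so small that
$$C_j\tau_j^{1/4}\le2^{-j}\tau_{j-1},\qquad C_j\tau_j^{1/j}\le2^{-j},\qquad\tau_j^{1/4}\sum_{i<j}\|\theta_i'\|_\infty\le\frac1j.$$
The first condition gives $|\theta|\le1$ and $\sum_{i>j}|\theta_i|\le\tau_j$. The second makes the series converge in $C^{0,\alpha}$ for every $\alpha<1/4$.

For large $j$, Lemma 4.2 applies on the whole curve with $h_j=\tau_j^2$, $\varepsilon=\tau_j^{1/4}$ and $\Lambda=C+\sum_{i<j}\|\theta_i'\|_\infty$. By the third condition, $\varepsilon(\Lambda+\varepsilon)\to0$.

Suppose that $\Phi_j=\Phi$ for infinitely many $j$. Every weak limit point $\pi$ of $\mu^{h_j}$ along these indices satisfies
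$$\int\Big(\frac12\psi''-\Phi'\psi'\Big)d\pi=0$$
for all smooth periodic $\psi$. Thus $(e^{2\Phi}\pi)'=ce^{2\Phi}$ in the sense of distributions, for some constant $c$. Periodicity forces $c=0$. By compactness, this whole subsequence converges to the probability measure proportional to $e^{-2\Phi}ds$.

For (b), take $\Phi_j=\Phi$ for all $j$. Then $C_j$ is constant and the sequence $\tau_j$ is lacunary, so
$$|\theta(s)-\theta(s')|\le C\sum_j\tau_j^{1/4}\min\big(1,|s-s'|/\tau_j\big)\le C|s-s'|^{1/4}.$$

For (c), let $\Phi_j$ visit infinitely often each element of a countable subset of $C_c^\infty(0,1)$ that is dense in the uniform norm. The set of limit points of $\mu^h$ is closed, so it contains the normalisation of $e^{-2\Phi}ds$ for every $\Phi\in C_c^\infty(0,1)$. Given a probability density $q\in C_c^\infty(0,1)$, take $e^{-2\Phi}=1+Nq$ and let $N\to\infty$. This shows that $q\,ds$ is a limit point. Such measures are weakly dense among the probability measures on $[0,1]$. ∎

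**Remark 4.3.** The threshold $1/4$ is a property of the unadjusted scheme. A Metropolis-Hastings correction of the density $p$, as in [12, 17], preserves $\mu$ for every $\alpha>0$.

**Remark 4.4.** We have shown that the exponent of Theorem 3.1 is attained only for $1/2\le\alpha\le1$, with a logarithmic loss at $\alpha=1/2$. We do not know whether some method (1.2) has order two on all $C^{2,1}$ hypersurfaces, or whether one converges on all $C^{1,1/4}$ curves. The proofs use truncated Gaussian increments and do not cover the three-point increments also considered in [11].

## Appendix A. Proof of Lemma 2.3

The Poincaré inequality and the Lax-Milgram theorem give a zero-mean solution $\psi$ of (2.2) with $\|\psi\|_{H^1}\le C$.

We use the following interior estimate [10, Theorems 8.17 and 8.32, Corollary 8.36]. Consider a uniformly elliptic equation in divergence form, with $C^{0,\beta}$ coefficients for some $0<\beta<1$ and a bounded right-hand side. Every $H^1$ weak solution is locally $C^{1,\beta}$, with a norm controlled by its $L^2$ norm and the supremum of the right-hand side. Hence $\psi$ is bounded in $C^{1,\alpha/2}$ in every graph chart.

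In the chart at $x$, on a ball $\mathcal B\subset\mathbb R^m$ of fixed radius, equation (2.2) reads
$$\Delta\psi=F+\operatorname{div}E,$$
$$F=2\sqrt{\det G}\,\big(\phi+\nabla V\cdot\nabla_{\mathcal M}\psi\big),\qquad E=\big(I-\sqrt{\det G}\,G^{-1}\big)\nabla\psi.$$
The function $F$ is bounded, and it is Hölder continuous if $\phi$ is Lipschitz. By (2.1), $|E(t)|\le C|t|^{2\alpha}$.

Let $\Gamma$ be the fundamental solution of the Laplacian. On $\mathcal B$, the function $\psi$ is the sum of a bounded harmonic function and of
$$\psi_F(w)=\int_{\mathcal B}\Gamma(w-t)F(t)\,dt,\qquad\psi_E(w)=\int_{\mathcal B}\nabla\Gamma(w-t)\cdot E(t)\,dt.$$
The first order Taylor remainder at $0$ of the harmonic part is $O(|w|^2)$. By the classical estimates for Newtonian potentials, that of $\psi_F$ is $O(|w|^2(1+|\log|w||))$, and it is $O(|w|^2)$ when $F$ is Hölder continuous.

For $\psi_E$, we use $|\nabla^j\Gamma(t)|\le C|t|^{2-m-j}$ for $j\ge1$ and $t\ne0$. The integral $z=\int_{\mathcal B}\nabla^2\Gamma(-t)E(t)\,dt$ converges absolutely. Splitting at $|t|=2|w|$, we get
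$$\begin{aligned}|\psi_E(w)-\psi_E(0)-z\cdot w|\le{}&C\int_{|t|\le2|w|}\big(|w-t|^{1-m}+|t|^{1-m}+|w||t|^{-m}\big)|t|^{2\alpha}dt\\&+C|w|^2\int_{\mathcal B\cap\{|t|>2|w|\}}|t|^{2\alpha-m-1}dt.\end{aligned}$$
The first term is $O(|w|^{1+2\alpha})$. The second is $O(|w|^{1+2\alpha})$ if $\alpha<1/2$, $O(|w|^2(1+|\log|w||))$ if $\alpha=1/2$, and $O(|w|^2)$ if $\alpha>1/2$.

So $\psi$ agrees with an affine function of $w$ up to $O(\omega(|w|))=o(|w|)$. This affine function must be its first order Taylor polynomial. Since $w=\Pi(x)(y-x)$ and $\omega$ is increasing, (2.3) follows for $y$ in a fixed neighbourhood of $x$. For the other $y$, it follows from the $C^1$ bound. ∎

## Appendix B. Computation of the drift coefficient

We prove (4.2), with $a$ and $b$ frozen and $v$ a standard Gaussian. Set
$$\gamma_k=e^{-k^2/2},\qquad I_{j,l}(v)=\int_0^v(e^{ijt}-1)(e^{ilt}-1)\,dt.$$
The nonzero Fourier coefficients of $\Theta$ are $\Theta_{\pm1}=a$ and $\Theta_{\pm3}=\mp ib$. Those of $A$ and $\chi$ are
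$$A_k=\frac12\sum_{j+l=k}\Theta_j\Theta_lI_{j,l},\qquad\chi_k=\frac{\mathbb EA_k}{1-\gamma_k}\quad(k\ne0).$$
The left-hand side of (4.2) is therefore $\sum_k\operatorname{Re}\mathcal Q_k(A_k,A_k)$, where
$$\mathcal Q_k(F,G)=\mathbb E[F\overline{G'}]+\frac{ik}{1-\gamma_k}\,\mathbb E[F]\,\mathbb E[e^{ikv}\overline G]$$
and the second term is omitted for $k=0$.

Every $I_{j,l}$ satisfies $I_{j,l}(-v)=-\overline{I_{j,l}(v)}$. Hence $\mathcal Q_k$ is purely imaginary on real linear combinations of these functions. Each of $A_0$, $A_{\pm4}$ and $A_{\pm6}$ is a complex multiple of such a combination, so these modes contribute nothing.

The modes $k=\pm2$ contribute equally, and
$$A_2=\tfrac12a^2F-iab\,G,\qquad F=I_{1,1},\quad G=I_{3,-1}.$$
This proves (4.2) with
$$c_*=\operatorname{Im}\mathcal Q_2(G,F)-\operatorname{Im}\mathcal Q_2(F,G).$$

To evaluate this constant, define real numbers $F_l$ and $G_l$ by $\mathbb E[Fe^{-ilv}]=iF_l$ and $\mathbb E[Ge^{-ilv}]=iG_l$. We have
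$$F'=e^{2iv}-2e^{iv}+1,\qquad G'=e^{2iv}-e^{3iv}-e^{-iv}+1.$$
Moreover, $\mathbb E[e^{-ilv}\int_0^ve^{ijt}dt]$ equals $i(\gamma_l-\gamma_{l-j})/j$ for $j\ne0$, and $-il\gamma_l$ for $j=0$. Thus
$$F_l=-\big(l+\tfrac32\big)\gamma_l+2\gamma_{l-1}-\tfrac12\gamma_{l-2},\qquad G_l=\big(\tfrac76-l\big)\gamma_l-\gamma_{l+1}-\tfrac12\gamma_{l-2}+\tfrac13\gamma_{l-3}.$$
Rounded to five decimals, the values we need are the following.

| $F_{-1}$ | $F_0$ | $F_2$ | $F_3$ | $G_0$ | $G_1$ | $G_2$ |
|---|---|---|---|---|---|---|
| $-0.03815$ | $-0.35461$ | $0.23939$ | $-0.08259$ | $0.49617$ | $-0.29240$ | $-0.42171$ |

With errors below $10^{-4}$, we obtain
$$\operatorname{Im}\mathcal Q_2(G,F)=G_2-2G_1+G_0+\frac{2G_0F_2}{1-e^{-2}}\approx0.9340,$$
$$\operatorname{Im}\mathcal Q_2(F,G)=F_2-F_3-F_{-1}+F_0+\frac{2F_0G_2}{1-e^{-2}}\approx0.3514.$$
Hence $0.582<c_*<0.583$. ∎

## References

[1] K. Bharath, A. Lewis, A. Sharma, M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. *J. Mach. Learn. Res.* 26, 2025.

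[2] E. Bronasco, A. Busnot Laurent, B. Huguet. High order integration of stochastic dynamics on Riemannian manifolds with frozen flow methods. arXiv:2503.21855.

[3] E. Bronasco, A. Laurent. Hopf algebra structures for the backward error analysis of ergodic stochastic differential equations. arXiv:2407.07451.

[4] A. Busnot Laurent, S. Macé. Post-processed frozen-flow methods for the long time sampling of ergodic dynamics on Riemannian manifolds. arXiv:2606.06150.

[5] G. Ciccotti, T. Lelièvre, E. Vanden-Eijnden. Projection of diffusions on submanifolds: application to mean force computation. *Comm. Pure Appl. Math.* 61, 2008.

[6] S. Conti, C. De Lellis, L. Székelyhidi Jr. $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. In *Nonlinear Partial Differential Equations*, Abel Symp. 7, Springer, 2012.

[7] M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.

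[8] A. B. Duncan, C. M. Elliott, G. A. Pavliotis, A. M. Stuart. A multiscale analysis of diffusions on rapidly varying surfaces. *J. Nonlinear Sci.* 25, 2015.

[9] E. Faou, T. Lelièvre. Conservative stochastic differential equations: mathematical and numerical analysis. *Math. Comp.* 78, 2009.

[10] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[11] A. Laurent, G. Vilmart. Order conditions for sampling the invariant measure of ergodic stochastic differential equations on manifolds. *Found. Comput. Math.* 22, 2022. arXiv:2006.09743.

[12] T. Lelièvre, M. Rousset, G. Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. *Numer. Math.* 143, 2019.

[13] J. C. Mattingly, A. M. Stuart, M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

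[14] G. A. Pavliotis, A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

[15] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

[16] S. Schwarz, M. Herrmann, A. Sturm, M. Wardetzky. Efficient random walks on Riemannian manifolds. arXiv:2202.00959.

[17] E. Zappa, M. Holmes-Cerfon, J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.* 71, 2018.

[18] W. Zhang. Ergodic SDEs on submanifolds and related numerical sampling schemes. *ESAIM Math. Model. Numer. Anal.* 54, 2020.
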